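# On the Implicit Bias of Dynamic Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic adversarial training asks each attack to meet a tolerance $c_t$ on a stationarity criterion, FOSC, and lowers $c_t$ over time. Its existing analysis assumes a strongly concave inner problem and treats $c_t$ as an error term. We show that the tolerance decides which model is learned. FOSC is the weight of a logarithmic barrier on the size of the perturbation, and we study attacks on the resulting central path. For models linear in their parameters, we approximate the whole training trajectory by an explicit sequence of projections, with an error bound for every nonincreasing schedule. For deep homogeneous networks, including ReLU networks, successful training with $c_t=t^{-\beta}$ approaches the KKT points of a minimum-norm problem with clean margin $1$ and robust margin $\min\{\beta,1\}$. No concavity or smoothness is needed. On one family of distributions, a linear schedule generalizes robustly from a single example while standard adversarial training needs $\Omega(\sqrt d)$. Attacks that stop as soon as the tolerance is met behave differently: under slowly decaying schedules they switch off permanently. For linear classifiers, the threshold for this is $c_t\asymp(\log t)/t$.

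## 1. Introduction

Adversarial training (Madry et al., 2018) is the standard way to obtain a classifier that withstands small input perturbations. For examples $x_i^0\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$, it targets

$$\min_\theta\ \frac1n\sum_{i=1}^n\max_{x\in\mathcal X_i}\ell(q_i(\theta,x)),\qquad \mathcal X_i=\{x:\|x-x_i^0\|_\infty\le\epsilon\},\tag{1}$$

where $q_i(\theta,x)=y_ih_\theta(x)$ is the margin and $\ell(q)=\log(1+e^{-q})$.

Wang et al. (2019) measured the quality of an attack by its Frank–Wolfe gap, which they called FOSC. In their experiments, a loose tolerance followed by a tight one gave more robust models than strong attacks throughout. They linked the early stage to generalization and the late stage to robustness, and left an exact description of the interaction as an open problem.

Their convergence theorem cannot supply that description. It requires a smooth loss that is strongly concave in the input, which excludes ReLU networks. The tolerance appears only as an additive error, so the bound always favors exact attacks.

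We instead ask which model a schedule selects. The answer involves the *clean margin* and the *robust margin*,

$$A(\theta)=\min_i q_i(\theta,x_i^0),\qquad B(\theta)=\min_i\min_{x\in\mathcal X_i}q_i(\theta,x).$$

Our contributions are the following.

- We identify FOSC with a barrier parameter, for any locally Lipschitz model. This singles out one attack for each tolerance, the *central attack* (Proposition 1).
- For models linear in their parameters, training tracks successive projections onto the sets $\{A\ge\log M_t,\ B\ge\log N_t\}$, where $M_t,N_t$ depend only on the schedule (Theorem 1). This describes the interaction of the stages to leading order, including for the linear schedule of Wang et al.
- For deep homogeneous networks, the decay exponent of the tolerance becomes the robust margin constraint of the limiting problem (Theorem 2).
- Stopping an attack at the first point that meets the tolerance can remove its effect entirely. We give the sharp threshold for linear classifiers (Theorem 3).
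- The effect of the early stage can reduce the robust sample complexity from $\Omega(\sqrt d)$ to $1$, although the final stage minimizes the same convex objective (Theorem 4).

## 2. Related Work

### 2.1. Attack Schedules

Besides FOSC, schedules have been based on the number of attack steps (Cai et al., 2018), misclassification (Zhang et al., 2020) and the radius (Liu et al., 2020). Shi and Liu (2024) give generalization bounds for curricula through online learning. These works do not identify the selected model.

Penalized inner problems were used by Sinha et al. (2018). That a saturated loss can mislead a gradient attack is well known (Croce and Hein, 2020), and Theorem 3 determines a consequence for training. Clarysse et al. (2023) showed that adversarial training can hurt robust accuracy at small sample sizes. In our example, both adversarial and clean training fail.

### 2.2. Implicit Bias

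Gradient descent maximizes the margin of linear classifiers (Soudry et al., 2018) and approaches KKT points of the margin problem for homogeneous networks (Lyu and Li, 2020). Schechtman and Schreuder (2025) handle nonsmooth networks and constant step sizes, on the event that the normalized margin stays positive.

Adversarial versions are known for linear classifiers (Charles et al., 2019; Li et al., 2020; Feng and Paudice, 2026) and homogeneous networks (Lyu and Zhu, 2022). They use a fixed attack rule, so a single margin governs the limit.

Our projection sequence is the catching-up scheme for the sweeping process of Moreau (1977). Evron et al. (2023) obtained sequential margin projections for continual learning, when each task is solved with vanishing regularization. Our treatment of deep networks uses the differential inclusion method of Benaïm et al. (2005), Davis et al. (2020), and Schechtman and Schreuder. Lemma 4 adapts the nonsmooth envelope theorem of Pauwels (2023).

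## 3. A Barrier View of the Inner Maximization

### 3.1. FOSC as a Barrier Parameter

Let $h$ be locally Lipschitz in $(\theta,x)$, and put $g(q)=-\ell'(q)=1/(1+e^q)$. An attack returns a point $\hat x\in\mathcal X_i$ and a joint Clarke subgradient $(G,\xi)\in\partial q_i(\theta,\hat x)$. For smooth models, $G$ and $\xi$ are the gradients in $\theta$ and $x$. With $\hat q=q_i(\theta,\hat x)$, the criterion of Wang et al. is

$$\mathrm{FOSC}(\hat x)=g(\hat q)\max_{x\in\mathcal X_i}\langle\hat x-x,\xi\rangle .$$

For $c>0$, consider

$$\max_{x}\ \ \ell(q_i(\theta,x))+c\log\Big(1-\frac{\|x-x_i^0\|_\infty}{\epsilon}\Big).\tag{2}$$

For $c=0$, we read (2) as the inner problem of (1).

**Proposition 1.** *Every local maximizer $\hat x$ of (2) has a subgradient with $\mathrm{FOSC}(\hat x)\le c$. Equality holds if $\hat x\ne x_i^0$.*

*Proof.* For $c=0$ this is the first-order optimality condition. Let $c>0$ and $s=\|\hat x-x_i^0\|_\infty$. Optimality gives a partial subgradient $\xi$ and a subgradient $p$ of the norm at $\hat x-x_i^0$ with $-g(\hat q)\xi=cp/(\epsilon-s)$. Hence

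$$\mathrm{FOSC}(\hat x)=c\,\frac{\epsilon\|p\|_1-s}{\epsilon-s}.$$

Here $\|p\|_1\le1$, with equality when $s>0$. Every partial Clarke subgradient extends to a joint one (Clarke, 1983, Proposition 2.3.16). ∎

### 3.2. Two Ways to Meet a Tolerance

**Central attack.** Return a global maximizer of (2), with a subgradient from Proposition 1. For $h_\theta(x)=\langle\theta,x\rangle$, this is a one-dimensional search along $-y_i\,\mathrm{sign}(\theta)$.

**Early-stopped attack.** Start an ascent method at $x_i^0$, test FOSC before every step, and stop when it is at most $c$. We require that the output have loss at least that of $x_i^0$. This is the rule of Wang et al., except that their algorithm takes one step before its first test and their experiments use a random start.

The two rules can give very different outputs. For a linear classifier, FOSC at distance $s$ along the path of projected gradient descent (PGD) is

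$$g\big(q_i(\theta,x_i^0)-s\|\theta\|_1\big)\,(\epsilon-s)\,\|\theta\|_1.\tag{3}$$

For a confident model this first rises exponentially and then falls to zero. A clean point can therefore pass the test even when a successful attack exists.

## 4. Dynamic Adversarial Training

### 4.1. The Training Strategy

Fix any $\theta_0$ and any step size $\eta>0$. Epoch $t\ge1$ has two steps.

1. Attack every example at $\theta_{t-1}$ with tolerance $c_t$, obtaining $\hat x_{t,i}$, its margin $\hat q_{t,i}$, and $(G_{t,i},\xi_{t,i})$.
2. Set $\theta_t=\theta_{t-1}+\sum_iw_{t,i}G_{t,i}$, where $w_{t,i}=\frac\eta n g(\hat q_{t,i})$.

Unmarked norms are Euclidean. For $b\in(0,1]$, the *two-margin problem* is

$$\min_v\ \tfrac12\|v\|^2\quad\text{subject to}\quad A(v)\ge1,\quad B(v)\ge b.\tag{$P_b$}$$

### 4.2. Convergence Analysis for General Schedules

**Assumption 1.** *We have $h_\theta(x)=\langle\theta,\phi(x)\rangle$ with $\phi$ locally Lipschitz, and some unit vector $u$ has $B(u)=\gamma>0$.*

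This covers random features and a linear head on any fixed network. The inner problem may be nonconcave and nonsmooth.

Let $1\ge c_1\ge c_2\ge\dots\ge0$. Starting from $N_0=M_0=0$, define two clocks:

$$N_t=\min\Big\{N_{t-1}+1,\ \frac1{c_t}\Big\},\qquad M_t=\min\Big\{M_{t-1}+1,\ \frac{N_t}{N_t-N_{t-1}}\Big\}.$$

Division by zero gives $\infty$. The first clock counts epochs but is capped by the tolerance. The second counts epochs but is capped by the time scale on which the first changes. Set $z_0=0$ and

$$z_t=\text{the projection of }z_{t-1}\text{ onto }\mathcal K_t=\{z:A(z)\ge\log M_t,\ B(z)\ge\log N_t\}.\tag{4}$$

**Theorem 1.** *Under Assumption 1, training with the central attack satisfies, for all $t\ge3$,*

$$\|\theta_t-z_t\|^2\le C\,\Lambda_t\log\log t,\qquad \Lambda_t=\sum_{s\le t}\frac1{M_s}.$$

*The constant depends on $n,\eta,\gamma,\epsilon,\|\theta_0\|$ and on the size and Lipschitz constant of $\phi$ on the sets $\mathcal X_i$. It does not depend on the schedule.*

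The iterates have norm $\Theta(\log t)$. The theorem thus determines them to leading order whenever $\Lambda_t=o(\log^2t/\log\log t)$. Proofs of the theorems and corollaries are in the appendix.

**Corollary 1.** *In the setting of Theorem 1, let $v_b$ solve $(P_b)$.*

*(a) If $c_t=t^{-\beta}$ with $\beta>0$, and $b=\min\{\beta,1\}$, then*

$$\theta_t/\log t=v_b+O\big(\sqrt{\log\log t/\log t}\big).$$

*The same holds with $b=1$ when $c_t\equiv0$. The directions of the vectors $v_b$ are exactly the Pareto-optimal unit vectors for $(A,B)$ that have $B>0$.*

*(b) For the linear schedule $c_t=c_{\max}(1-t/T')_+$, with $c_{\max}\in(0,1]$ and integers $2\le T'\le T$, we have $\Lambda_T\le3(1+\log T)$.*

Every optimal trade-off between the two margins with $B>0$ is therefore reached by some power law. The recursion (4) also shows why the early stage persists: each epoch makes only the smallest correction needed to meet the current margin levels.

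### 4.3. Convergence Analysis for Deep Networks

**Assumption 2.** *The function $h$ is locally Lipschitz and semialgebraic in $(\theta,x)$. For some $L\ge1$, $h_{\lambda\theta}=\lambda^Lh_\theta$ for all $\lambda>0$.*

This includes fully connected and convolutional networks of any depth with ReLU and max-pooling, with biases only in the first layer. All layers are trained.

**Assumption 3.** *For some $\gamma>0$, we have $\hat q_{t,i}\ge\gamma\|\theta_{t-1}\|^L>0$ for all $i$ and all large $t$.*

This says that training succeeds on the examples it actually sees. Part (b) below gives a sufficient condition involving a single epoch.

Define

$$\begin{aligned}
D_A(v)&=\mathrm{conv}\{G:(G,\xi)\in\partial q_i(v,x_i^0),\ q_i(v,x_i^0)=A(v)\},\\
D_B(v)&=\mathrm{conv}\{G:(G,\xi)\in\partial q_i(v,x),\ x\in\mathcal X_i,\ q_i(v,x)=B(v),\ \max_{x'\in\mathcal X_i}\langle x-x',\xi\rangle=0\}.
\end{aligned}$$

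A *KKT point* of $(P_b)$ is a feasible $v\in\lambda D_A(v)+\mu D_B(v)$, where $\lambda,\mu\ge0$ and $\lambda(A(v)-1)=\mu(B(v)-b)=0$. Its support vectors are clean examples of margin $1$ and worst-case examples of margin $b$ with zero FOSC.

**Theorem 2.** *Let Assumption 2 hold. Use the central attack with $\log(1/c_t)/\log t\to\beta\in(0,\infty]$. Put $b=\min\{\beta,1\}$ and $v_t=\theta_t/(\log t)^{1/L}$.*

*(a) Under Assumption 3, $\|v_t\|$ converges to a finite limit and every cluster point of $(v_t)$ is a KKT point of $(P_b)$.*

*(b) For every compact $Q\subset\{B>0\}$ there is $t_0$ such that Assumption 3 holds for any run with $v_t\in Q$ at some epoch $t\ge t_0$.*

The case $\beta=\infty$ includes exact attacks. FOSC matters even there: at a ReLU kink, it selects the subgradients for which an envelope formula holds (Lemma 4).

Solving (2) globally is not practical for deep networks. The same limit arises from local attacks if their outputs are stored.

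**Corollary 2.** *Let any attack propose points from a fixed finite subset of $\mathcal X_i$, as sign-PGD from $x_i^0$ with step $\epsilon/K$ does. Store these points together with $x_i^0$. Train on the worst stored point if its loss exceeds $c_t$, and on $x_i^0$ otherwise. Then Theorem 2(a) holds with $\mathcal X_i$ replaced by the final stored set and with the condition on $\xi$ removed from $D_B$.*

### 4.4. Relation to Early-Stopped PGD

**Theorem 3.** *Use an early-stopped attack.*

*(a) Let Assumptions 2 and 3 hold, and let $c_t\ge t^{-\beta}$ for large $t$, where $0\le\beta<1$. After finitely many epochs, no example is perturbed again. Every cluster point of $\theta_t/(\log t)^{1/L}$ is a KKT point of the clean problem $\min\{\frac12\|v\|^2:A(v)\ge1\}$.*

*(b) Let Assumption 1 hold with $\phi(x)=x$, and let the attack be at most $K$ steps of sign-PGD of size $\epsilon/K$. Then*

$$\frac{\theta_t}{\|\theta_t\|}\to
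\begin{cases}
\arg\max_{\|u\|=1}A(u)&\text{if }tc_t/\log t\to\infty,\\
\arg\max_{\|u\|=1}B(u)&\text{if }tc_t/\log t\to0.
\end{cases}$$

For example, with $c_t=t^{-1/2}$, FOSC and the observed loss both tend to zero, yet the implicit bias is that of clean training. Such limits can be far from robust (Vardi et al., 2022). With the same tolerance, the central attack enforces a robust margin of at least $(\frac12-o(1))\log t$.

## 5. Robustness Evaluation

We use Theorem 1 to compare three ways of training a linear classifier for $T$ epochs:

- *Unsecured* uses clean examples.
- *Standard* uses exact attacks throughout.
- *Dynamic* uses the central attack and the linear schedule, with fixed $c_{\max}\in(0,1]$ and $T'=\lceil5T/6\rceil$.

**Theorem 4.** *For every $n_0\ge1$ there is a distribution in dimension $d=O(n_0^2)$ with the following property at radius $\epsilon=1$. For each $1\le n\le n_0$, with probability at least $0.99$ over the sample, the accuracies for all sufficiently large $T$ satisfy:*

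| Training | Robust training accuracy | Robust test accuracy |
|---|---|---|
| Unsecured | $0$ | at most $0.01$ |
| Standard | $1$ | at most $0.01$ |
| Dynamic | $1$ | $1$ |

The inputs contain a barely robust signal, a block of fragile features, and a large spike at a random position. Exact attacks almost cancel the signal, so *Standard* fits the sample mainly through the spikes. *Unsecured* relies on the fragile features. In *Dynamic*, the early stage builds up the signal and the late stage removes the fragile features. The comparison is with these two baselines; it does not rule out other remedies, such as tuning the training radius.

## 6. Discussion and Conclusion

On separable data the loss itself tends to zero, so even a vanishing tolerance can change the learned model at leading order. With central attacks, the tolerance sets the level of the robust margin and elapsed time sets the level of the clean margin. With early-stopped attacks, a slowly decaying tolerance turns the attack off.

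Our results concern full-batch gradient descent with the logistic loss, and convergence is logarithmically slow, as is usual for implicit bias. For deep networks we obtain KKT points, conditional on successful training, and only for schedules with a limiting exponent. Extending the trajectory description of Theorem 1 to deep networks remains open.

## A. Proof of Theorem 1

The constant $C$ may change from line to line. Write $q_\pm=\max\{\pm q,0\}$. We use $\frac12e^{-q_+}\le g(q)\le\ell(q)\le e^{-q}$ and, for $a\ge0$,

$$g(q)(q-a)\le e^{-a},\qquad a-q\le2e^ag(q)+q_-.\tag{5}$$

Two lemmas come first.

**Lemma 1.** *Suppose $q_i(\theta,\cdot)$ is $(V/\epsilon)$-Lipschitz on $\mathcal X_i$ for $\|\cdot\|_\infty$, with $V\ge2$. Let $q^0$ be its value at $x_i^0$ and $q^*$ its minimum. For the central attack, put $r=\|\hat x-x_i^0\|_\infty/\epsilon$. Then:*

1. *$\hat q\le q^0$.*
2. *If $r>0$, then $e^{-\hat q}\ge c\max\{r,1/V\}$.*
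3. *$g(q^*)\le e\,(g(\hat q)+c\log V)$ and $q^*_-\le\hat q_-+2+c\log V$.*

*Proof.* Comparison with $x_i^0$ in (2) gives $\ell(\hat q)-\ell(q^0)\ge cr$. This proves 1. The left side is at most $e^{-\hat q}$, and also at most $g(\hat q)(q^0-\hat q)\le e^{-\hat q}Vr$. This proves 2.

Now take a minimizer of the margin and shrink its perturbation by the factor $1-1/V$. Comparison with this point gives

$$\ell(\hat q)\ge\ell(q^*+1)-c\log V.$$

The first part of 3 follows from $g=1-e^{-\ell}$ and $g(q)\le e\,g(q+1)$. The second follows from $q_-\le\ell(q)\le1+q_-$. ∎

Put $F_t=\sum_iw_{t,i}\le\eta$ and $S_t=\sum_{s\le t}F_s$. Let $R$ bound $\|\phi\|$ on the sets $\mathcal X_i$.

**Lemma 2.** *Under Assumption 1, for any attack, $S_t+\|\theta_t\|\le C\log t$ for $t\ge2$. Also, $\|\theta_t\|\ge(\log t)/C$ for large $t$.*

*Proof.* This is the perceptron argument. Since $G_{t,i}=y_i\phi(\hat x_{t,i})$,

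$$\gamma S_t-\|\theta_0\|\le\langle u,\theta_t\rangle\le\|\theta_t\|\le\|\theta_0\|+RS_t.$$

Expand the square and apply (5) with $a=\log t$:

$$\|\theta_t\|^2\le\|\theta_0\|^2+2\sum_{s\le t}\sum_iw_{s,i}\hat q_{s,i}+R^2\eta S_t\le C+CS_t\log t.$$

Together these give the upper bounds. For the lower bound, $F_t\ge e^{-R^2S_{t-1}}/C$, so $e^{R^2S_t}$ has increments bounded below. ∎

*Proof of Theorem 1.* Fix $t\ge3$. By Lemma 2, Lemma 1 applies at all epochs $s\le t$ with $V=C\log t$. Put $\omega=1+\log V$, $a_s=\log M_s$ and $b_s=\log N_s$.

**The clocks.** Induction gives $1\le N_s\le M_s\le s$, and $N_s$ is nondecreasing. If $N_s=N_{s-1}+1$, then $M_s=N_s$. For $s\ge2$,

$$b_s-b_{s-1}\le\frac{2(N_s-N_{s-1})}{N_s}\le\frac2{M_s},\qquad a_s-a_{s-1}\le\frac1{M_{s-1}}\le\frac2{M_s}.$$

Adding $\lambda u$ to a vector raises both margins by at least $\lambda\gamma$. Hence $d_s=z_s-z_{s-1}$ satisfies $\|d_s\|\le2/(\gamma M_s)$. This includes $s=1$, because $z_1=0$.

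Let $p_s=\theta_s-\theta_{s-1}$. We bound the two inner products in the identity

$$\|\theta_s-z_s\|^2-\|\theta_{s-1}-z_{s-1}\|^2=2\langle\theta_{s-1}-z_s,p_s\rangle+2\langle z_s-\theta_{s-1},d_s\rangle+\|p_s\|^2-\|d_s\|^2.\tag{6}$$

**The gradient term.** Example $i$ contributes $w_{s,i}(\hat q_{s,i}-\langle z_s,G_{s,i}\rangle)$. We always have $\langle z_s,G_{s,i}\rangle\ge b_s\ge0$.

- If $\hat q_{s,i}<0$, the contribution is at most $-\frac\eta{2n}|\hat q_{s,i}|$.
- If the example is unperturbed, or if $N_s=N_{s-1}+1$, then $\langle z_s,G_{s,i}\rangle\ge a_s$. By (5), the contribution is at most $\eta/(nM_s)$.
- Otherwise the example is perturbed and $N_s=1/c_s$. Lemma 1(2) gives $\hat q_{s,i}\le b_s+\omega$, so the contribution is at most $\omega w_{s,i}$.

With $Q_s=\max_i(\hat q_{s,i})_-$, we obtain

$$\langle\theta_{s-1}-z_s,p_s\rangle\le\frac\eta{M_s}+\omega F_s-\frac\eta{2n}Q_s.$$

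**The projection term.** Let $\Delta_s=\max\{a_s-A(\theta_{s-1}),\,b_s-B(\theta_{s-1}),\,0\}$. Then $\theta_{s-1}+\Delta_su/\gamma$ lies in the convex set $\mathcal K_s$. The projection inequality gives

$$\langle z_s-\theta_{s-1},d_s\rangle\le\frac{\Delta_s\|d_s\|}\gamma\le\frac{2\Delta_s}{\gamma^2M_s}.$$

Apply the second inequality of (5) to both violations. Lemma 1(1,3), together with $N_s\le M_s$ and $c_sN_s\le1$, yields

$$\Delta_s\le CM_sF_s+C\omega+Q_s.$$

**Summation.** Since $\|p_s\|^2\le R^2\eta F_s$, the right side of (6) is at most

$$C\omega\Big(F_s+\frac1{M_s}\Big)+\Big(\frac4{\gamma^2M_s}-\frac\eta n\Big)Q_s.$$

The last term is positive only if $M_s<m:=4n/(\eta\gamma^2)$. To count these epochs, write

$$M_s=\min_{1\le j\le s}(\tau_j+s-j),\qquad\tau_j=\frac{N_j}{N_j-N_{j-1}}.\tag{7}$$

If $M_s<m$, some $j\in(s-m,s]$ has $\tau_j<m$. Then $N_j<m$ and $N_j-N_{j-1}>1/m$, which can happen for at most $m^2$ indices $j$. So only $O(1)$ epochs are exceptional, and each contributes at most $C\log t$.

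Sum (6) over $s\le t$. Since $S_t\le C\log t\le C\Lambda_t$ and $\omega\le C\log\log t$, the theorem follows. ∎

*Proof of Corollary 1.* (a) Here $N_t=t^b$. Since $(1-1/t)^b\ge1-1/t$, we have $\tau_t\ge t$ and $M_t=t$. Every feasible $v$ satisfies $\langle v_b,v-v_b\rangle\ge0$, so induction in (4) gives $z_t=(\log t)v_b$. Theorem 1 gives the rate.

If a unit vector $u$ weakly dominates $v_b/\|v_b\|$ in both margins, then $\|v_b\|u$ solves $(P_b)$ and equals $v_b$. Conversely, let $u$ be Pareto-optimal with $B(u)>0$, and set $b=B(u)/A(u)$. Then $u/A(u)$ is feasible. A shorter feasible vector would improve both normalized margins, so $u/A(u)=v_b$.

(b) Unrolling the recursion gives $N_t=\min\{t,\min_{s\le t}(1/c_s+t-s)\}$. Let $s^*$ minimize the convex sequence $1/c_s-s$ over $1\le s<T'$.

For $t\le s^*$ we have $N_t=\min\{t,1/c_t\}$. Thus $\tau_t\ge\min\{t,T'-t+1\}$, and (7) gives the same lower bound for $M_t$. For $t>s^*$ we have $M_t=N_t=N_{s^*}+t-s^*$. So $\Lambda_T$ is at most three harmonic sums. ∎

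## B. Proof of Theorem 2

If $(G,\xi)\in\partial q_i(\theta,x)$, then

$$\langle G,\theta\rangle=Lq_i(\theta,x),\qquad(\lambda^{L-1}G,\lambda^L\xi)\in\partial q_i(\lambda\theta,x).\tag{8}$$

Both statements hold at points of differentiability and pass to limits and convex hulls. The maps $D_A,D_B$ are semialgebraic and locally bounded, with closed graphs and nonempty values.

**Lemma 3.** *Under Assumptions 2 and 3, for any attack, $\|\theta_t\|^L=\Theta(\log t)$.*

*Proof.* Put $r_t=\|\theta_t\|$. By (8),

$$r_t^2-r_{t-1}^2\ge2L\sum_iw_{t,i}\hat q_{t,i}.\tag{9}$$

So $r_t$ eventually increases. If it were bounded, the right side would be bounded below by a positive constant. Hence $r_t\to\infty$.

For some $\Gamma$, we have $\gamma r_{t-1}^L\le\hat q_{t,i}\le\Gamma r_{t-1}^L$. Also $\|G_{t,i}\|\le Cr_{t-1}^{L-1}$. For large $t$ it follows that

$$C^{-1}e^{-\Gamma r_{t-1}^L}\le r_t^L-r_{t-1}^L\le Cr_{t-1}^{2L-2}e^{-\gamma r_{t-1}^L}.$$

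The increments of $e^{\Gamma r_t^L}$ are therefore bounded below, and those of $e^{\gamma r_t^L/2}$ are bounded above. ∎

We use the following standard facts. A semialgebraic set splits into finitely many connected $C^1$ manifolds on which a given semialgebraic function is $C^1$, and semialgebraic set-valued maps have semialgebraic selections (van den Dries, 1998). If $f$ is locally Lipschitz and semialgebraic and $z$ is a Lipschitz curve, then almost everywhere $(f\circ z)'=\langle\zeta,z'\rangle$ for all $\zeta\in\partial f(z)$ (Davis et al., 2020, Theorem 5.8).

**Lemma 4.** *Along a Lipschitz curve $v(s)$, for almost every $s$, we have $(B\circ v)'=\langle G,v'\rangle$ for all $G\in D_B(v)$. The same holds for $A$ and $D_A$.*

*Proof.* Let $\mathcal M$ be a semialgebraic $C^1$ manifold on which $B$ is $C^1$. Call $v\in\mathcal M$ bad if, for some tuple $(i,x,G,\xi)$ in the definition of $D_B(v)$, the tangential part of $G$ differs from the gradient of $B|_{\mathcal M}$. The bad set is semialgebraic.

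Suppose it has interior in $\mathcal M$. On a smaller open set, we can choose a witnessing tuple that is $C^1$ in $v$, with $i$ constant. There is then a short $C^1$ curve in this set along which $\langle G,v'\rangle\ne(B\circ v)'$. But $B(v(s))=q_i(v(s),x(s))$, so almost everywhere

$$(B\circ v)'=\langle G,v'\rangle+\langle\xi,x'\rangle.$$

The last term vanishes, because $\sigma\mapsto\langle\xi(s),x(\sigma)\rangle$ is minimized at $\sigma=s$. This is a contradiction, so the bad set has lower dimension than $\mathcal M$.

By induction on dimension, there are finitely many such manifolds for which every point is a non-bad point of one of them. For almost every $s$, the velocity of a Lipschitz curve is tangent to each of these manifolds that contains $v(s)$. This proves the claim for $B$. For $A$, use the same argument with $x=x_i^0$. ∎

The next lemma is a form of the limit-set argument of Benaïm et al. (2005).

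**Lemma 5.** *Let $v_t=v_{t-1}+\kappa_ty_t$, with $v_t,y_t$ bounded, $0<\kappa_t\to0$ and $\sum\kappa_t=\infty$. Let $\mathcal H$ be locally bounded, with closed graph and convex values. Suppose each cluster point $(v,y)$ of $(v_{t-1},y_t)$ has $y\in\mathcal H(v)$. Let $\Omega$ be the cluster set of $(v_t)$.*

*Let $\psi$ be continuous, and let $Z$ be a set with $\psi(Z)$ finite. Suppose $\psi$ is nonincreasing along each solution of $v'\in\mathcal H(v)$ in $\Omega$, and is constant on an initial interval only if $v(0)\in Z$. Then $\psi(v_t)$ converges and $\Omega\subset Z$.*

*Proof.* Interpolate the iterates linearly, giving step $t$ duration $\kappa_t$. By Arzelà–Ascoli, any sequence of increasingly late time shifts has a locally uniformly convergent subsequence. Its derivatives converge weakly. By Mazur's lemma and the assumptions on $\mathcal H$, the limit is a solution in $\Omega$.

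If $\psi(v_t)$ does not converge, choose $r<r'$ strictly between its lower and upper limits, with $r\notin\psi(Z)$. There are infinitely many passages from $r$ to $r'$ during which $\psi\ge r$. By uniform continuity, their durations are bounded below. A limit of these passages is a solution with $\psi=r$ on an initial interval, which is impossible.

So $\psi$ is constant on $\Omega$. Every point of $\Omega$ starts a solution in $\Omega$, and hence belongs to $Z$. ∎

We now rescale the training dynamics. Put $\rho_t=(\log t)^{1/L}$. Then

$$v_t-v_{t-1}=\sum_{i=1}^np_{t,i}\bar G_{t,i}-p_{t,0}v_{t-1}=:\kappa_ty_t,\qquad\kappa_t=\sum_{i=0}^np_{t,i},$$

where

$$\bar G_{t,i}=\frac{G_{t,i}}{\rho_{t-1}^{L-1}},\qquad p_{t,i}=\frac{w_{t,i}\rho_{t-1}^{L-1}}{\rho_t},\qquad p_{t,0}=1-\frac{\rho_{t-1}}{\rho_t}.$$

Set $m_{t,i}=q_i(v_{t-1},\hat x_{t,i})$ and $m_{t,0}=1$. As long as $v_{t-1}$ is bounded and the $m_{t,i}$ are bounded below by a positive constant,

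$$p_{t,i}=t^{-m_{t,i}+o(1)}\qquad(0\le i\le n).\tag{10}$$

In particular, $\kappa_t\to0$ and $y_t$ is bounded. Also $\sum_tp_{t,0}=\infty$.

Let $\mathcal H(v)$ be the convex hull of those of the following sets whose condition holds:

$$D_B(v)\ \text{ if }B\le b;\qquad D_A(v)\ \text{ if }A\le1,\ B\ge b;\qquad\{-v\}\ \text{ if }A\ge1,\ B\ge b.$$

This map is locally bounded and has closed graph.

**Lemma 6.** *Consider steps of the central attack, possibly from different runs, with $t\to\infty$ and $(v_{t-1},y_t)\to(v,y)$. Suppose the $m_{t,i}$ are bounded below by a positive constant. Then $B(v)>0$ and $y\in\mathcal H(v)$.*

*Proof.* Put $\bar\xi_{t,i}=\xi_{t,i}/\rho_{t-1}^L$. Pass to a subsequence on which $\hat x_{t,i}$, $\bar G_{t,i}$, $\bar\xi_{t,i}$ and $p_{t,i}/\kappa_t$ converge. Write $m_i=\lim m_{t,i}$ and $m=\min_{0\le i\le n}m_i$. By (10), only indices with $m_i=m$ have positive limiting weight.

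Lemma 1 applies with $V=O(\log t)$. Part 1 gives $m\le A(v)$. Part 3 gives $m\le B(v)_+$ whenever $B(v)<\beta$. Since $m>0$, we conclude that $B(v)>0$ and

$$B(v)<\beta\ \Longrightarrow\ m\le B(v).\tag{11}$$

Proposition 1 also gives

$$\max_{x\in\mathcal X_i}\langle\hat x_{t,i}-x,\bar\xi_{t,i}\rangle\le\frac{c_t}{g(\hat q_{t,i})\log(t-1)}.\tag{12}$$

If index $0$ has positive weight, then $m=1$. Hence $A(v)\ge1$, and $B(v)\ge b$ by (11).

If an index $i\ge1$ has positive weight, then $B(v)\le m\le1$. There are three cases.

- Suppose $m<\beta$. By (11), $B(v)=m\le b$. The right side of (12) tends to zero, so the limit of $\bar G_{t,i}$ lies in $D_B(v)$.
- Suppose $m\ge\beta$ and $\hat x_{t,i}\to x_i^0$. By (11), $B(v)\ge\beta=b$. Also $A(v)=m\le1$, and the limit lies in $D_A(v)$.
- Suppose $m\ge\beta$ and $\hat x_{t,i}\not\to x_i^0$. Lemma 1(2) gives $g(\hat q_{t,i})\ge c_t/C$. Thus $m=\beta$, and (11) gives $B(v)=m=b$. The right side of (12) is $O(1/\log t)$, so the limit lies in $D_B(v)$.

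In each case, the condition in the definition of $\mathcal H(v)$ holds. ∎

**Lemma 7.** *A solution of $v'\in\mathcal H(v)$ in $\{B>0\}$ satisfies the following almost everywhere.*

1. *Where $B<b$, we have $B'=\|v'\|^2$ and $\langle v,v'\rangle=LB$.*
2. *If $B\ge b$ throughout, then where $A<1$, we have $A'\ge\|v'\|^2$ and $\langle v,v'\rangle\ge Lb$.*
3. *If the solution is feasible throughout, then $\langle v,v'\rangle\le-\|v'\|^2$.*

*Moreover, a feasible $v$ with $0\in\mathcal H(v)$ is a KKT point, and the KKT points have finitely many distinct norms.*

*Proof.* Write $v'=\lambda G_A+\mu G_B-\nu v$ as a convex combination permitted by $\mathcal H$. By Lemma 4,

$$\|v'\|^2=\lambda A'+\mu B'-\nu\langle v,v'\rangle.$$

In case 1, $\mu=1$. In case 2, $\nu=0$, and $\mu B'=0$ because $\mu>0$ only where $B$ attains its minimum along the curve. Both claims now follow from (8). In case 3, $\lambda A'=\mu B'=0$ for the same reason. If $\nu=0$ then $v'=0$, and otherwise we divide by $\nu\le1$.

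If $v$ is feasible and $0\in\mathcal H(v)$, then (8) forces $\nu>0$. Dividing by $\nu$ gives the KKT conditions.

Finally, the KKT set is semialgebraic. Along a $C^1$ curve in it, Lemma 4 and complementarity give $\langle v,v'\rangle=0$ almost everywhere. So the norm is constant on each of its finitely many connected manifolds. ∎

*Proof of Theorem 2.* (a) By Lemmas 3 and 6, Lemma 5 is applicable and $\Omega\subset\{B>0\}$. We apply it three times, using the corresponding parts of Lemma 7.

1. With $\psi=(b-B)_+$ and $Z=\{B\ge b\}$, we get $\Omega\subset\{B\ge b\}$.
2. With $\psi=(1-A)_+$ and $Z=\{A\ge1\}$, we get that $\Omega$ is feasible.
3. With $\psi=\|v\|^2$ and $Z$ the KKT set, we get the assertion.

(b) Let $R_0$ bound the norms of the KKT points. Put

$$U=Q\cup\{B\ge b/2,\ \|v\|\le R_0+2\},\qquad b_0=\min\{b,\min_UB\}.$$

By Lemma 7, a solution starting in $U$ first raises $B$ to $b$, then raises $A$ to $1$, and then stays feasible. Either of the first two phases may be empty.

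In these phases, the margin $Y$ being raised satisfies $Y'\ge\|v'\|^2$, and $\|v\|\|v'\|\ge Lb_0$. Hence

$$(\log\|v\|)'\le\frac{Y'}{Lb_0},\qquad Y'\ge\Big(\frac{Lb_0}{\|v\|}\Big)^2.$$

Since $Y$ rises by at most $1$, the norm and the duration are bounded uniformly over $U$. In the last phase, $\mathcal H(v)$ is bounded away from zero on compact feasible sets with $\|v\|\ge R_0+1$.

There are therefore a time $S>0$ and a compact $U'\subset\{B>0\}$ such that every solution from $U$ stays in $U'$ and lies in $\{B\ge b,\ \|v\|\le R_0+1\}$ at time $S$. The latter set is in the interior of $U$.

Let $U''\subset\{B>0\}$ be a compact neighborhood of $U'$. We claim that a run which is in $U$ at a sufficiently late epoch stays in $U''$ for $S$ units of interpolated time and is in $U$ at the next epoch. Otherwise, take counterexamples with starting epochs tending to infinity, stopped on leaving $U''$. Lemma 6 and the compactness argument of Lemma 5 give a solution that contradicts the preceding paragraph.

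Repeating the claim shows that the run stays in $U''$ forever. This implies Assumption 3. ∎

*Proof of Corollary 2.* The stored sets are eventually constant. From then on, the rule satisfies $\hat q\le q^0$ and $\ell(\hat q)\ge\ell(q^*)-c_t$, and any perturbed output has $\ell(\hat q)>c_t$. So the conclusions of Lemma 1 hold. Lemma 4 needs no condition on $\xi$, because a continuous curve in a finite set is constant. Hence (12) is unnecessary, and the rest of the proof of Theorem 2(a) is unchanged. ∎

## C. Proof of Theorem 3

(a) Lemma 3 and (10) hold for any attack. Along a subsequence with $v_{t-1}\to v$, every clean FOSC value is at most $t^{-A(v)+o(1)}$. If $A(v)>\beta$, no example is perturbed in the late steps of that subsequence.

Lemma 5 therefore applies with $\mathcal H(v)$ defined as the convex hull of the applicable sets among the following: a sufficiently large ball if $A\le\beta$; the set $D_A(v)$ if $\beta\le A\le1$; and $\{-v\}$ if $A\ge1$.

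Where $\beta<A<1$, solutions have $A'=\|v'\|^2>0$. Take $\psi=-\min\{\max\{A,\beta\},1\}$ and $Z=\{A\le\beta\}\cup\{A\ge1\}$. We conclude that $\Omega$ lies entirely in one of these two pieces.

In the first case, fix $\beta'\in(\beta,1)$. Every late epoch has an example with $1\le\hat q_{t,i}\le\beta'\log t$. By (9), $\|\theta_t\|^2\ge t^{1-\beta'}/C$, contradicting Lemma 3.

So $\Omega\subset\{A\ge1\}$, and the attack eventually stays off. Lemma 7(3), with the constraint on $B$ omitted, and Lemma 5 give the KKT assertion.

(b) Let $u$ maximize $B$ on the unit sphere, and put $\gamma=B(u)$.

**Slow decay.** Let $L_0$ be the average clean loss. Since $S_t\le C\log t$, infinitely many epochs have $F_{t+1}\le C/t$. The attack never raises a margin, so at these epochs $L_0(\theta_t)\le C_0/t$ once $t$ is large. We may assume $C_0\ge8/(\eta\gamma^2)$.

At any sufficiently late epoch with $L_0(\theta_t)\le C_0/t$, Lemma 2 and (3) bound every clean FOSC value by $C(\log t)/t\le c_{t+1}$. So the next step is a clean gradient step.

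Along this step, the Hessian of $L_0$ has norm $O(L_0(\theta_t))=o(1)$. Also $\|\nabla L_0(\theta_t)\|\ge\gamma L_0(\theta_t)/2$. Consequently,

$$L_0(\theta_{t+1})\le L_0(\theta_t)-\frac{\eta\gamma^2}8L_0(\theta_t)^2.$$

Taking reciprocals gives $L_0(\theta_{t+1})\le C_0/(t+1)$. By induction, the attack stays off. Corollary 1(a), with radius $0$ and exact attacks, now gives the clean maximum-margin direction.

**Fast decay.** Write $\theta=\theta_{t-1}$, with $t$ large. If an attack stops before its last step, (3) gives $g(\hat q_{t,i})\le Kc_t/(\epsilon\|\theta\|_1)$. Such examples contribute at most $Cc_t$ to $\sum_iw_{t,i}\hat q_{t,i}$.

If any attack takes all $K$ steps, then by (3) so does the attack on an example of smallest clean margin. That example has attacked margin $B(\theta)$, so $F_t\ge\frac\eta{2n}e^{-B(\theta)_+}$. Apply (5) with $a=B(\theta)_+\le\gamma\|\theta\|$ to the fully attacked examples. In all cases,

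$$\sum_iw_{t,i}\hat q_{t,i}\le(\gamma\|\theta\|+2n)F_t+Cc_t.$$

Since $\langle u,\theta_t-\theta_{t-1}\rangle\ge\gamma F_t$, the quantity $E_t=\|\theta_t\|-\langle u,\theta_t\rangle$ satisfies

$$E_t-E_{t-1}\le\frac{C(F_t+c_t)}{\|\theta_{t-1}\|}\le\frac{C(F_t+c_t)}{\log t}.$$

Because $S_t=O(\log t)$ and $c_t/\log t=o(1/t)$, summation gives $E_t=o(\log t)=o(\|\theta_t\|)$. Hence $\theta_t/\|\theta_t\|\to u$. ∎

## D. Proof of Theorem 4

Set

$$r=\tfrac1{50},\qquad H=2000n_0,\qquad k_1=1000H,\qquad k_2=8H^2,\qquad k_3=100n_0^2.$$

Draw $y$ uniformly from $\{\pm1\}$ and $J$ uniformly from $\{1,\dots,k_3\}$, independently, and let

$$x=y\,\big((1+r)\mathbf 1_{k_1},\ \tfrac12\mathbf 1_{k_2},\ He_J\big).$$

The first block gives Assumption 1. With probability at least $0.99$ the training spikes are distinct, and we assume this below. The constants in $O(1)$ do not depend on $T$.

By Theorem 1 and Corollary 1, each method satisfies $\theta_T=z_T+o(\log T)$ for its own projection sequence, with radius $0$ for *Unsecured*. It suffices to find the margins of $z_T$ to leading order.

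**The projection sequence.** Let $\bar x=\frac1n\sum_iy_ix_i^0$. By symmetry and the optimality conditions of (4),

$$z_t\in z_{t-1}+(\lambda_t+\mu_t)\bar x-\mu_t\,\partial\|z_t\|_1,\qquad\lambda_t,\mu_t\ge0.$$

Here $\lambda_t>0$ implies $A(z_t)=\log M_t$, and $\mu_t>0$ implies $B(z_t)=\log N_t$. This is soft thresholding, so $z_t\ge0$ and $z_t$ vanishes on unused spike coordinates.

Let $P_t,U_t,W_t$ be the sums of the coordinates of $z_t$ in the three blocks. Then

$$\begin{aligned}
P_t&=P_{t-1}+k_1\big(\lambda_t+r(\lambda_t+\mu_t)\big),\\
U_t&=\big(U_{t-1}+4H^2(\lambda_t-\mu_t)\big)_+,\\
W_t&=W_{t-1}+H(\lambda_t+\mu_t)-n\mu_t.
\end{aligned}\tag{13}$$

All training examples have the same margins,

$$A=(1+r)P+\frac U2+\frac HnW,\qquad B=rP-\frac U2+\Big(\frac Hn-1\Big)W.$$

A test example with a used spike has robust margin $B$. This has probability $n/k_3\le0.01$. Every other test example has robust margin

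$$\tilde B=rP-U/2-W\le B.$$

A step with $\mu_t=0$ changes $B$ by

$$\lambda_t\big(r(1+r)k_1-2H^2+(H/n-1)H\big),\tag{14}$$

and the bracket is negative.

**The baselines.** For *Unsecured*, $z_T$ is a positive multiple of $(\log T)\bar x$. By (14), both $B$ and $\tilde B$ are negative multiples of $\log T$.

For *Standard*, the clean constraint is redundant, so we may take $\lambda_t=0$. Then $U_T=0$ and $B(z_T)=\log T$, while

$$\tilde B(z_T)=(r^2k_1-H+n)\sum_t\mu_t=(n-0.6H)\sum_t\mu_t$$

is a negative multiple of $\log T$.

**Dynamic training, early stage.** By (14), $B$ can increase only when its constraint is active. Since $N_t$ is nondecreasing, induction gives $B(z_t)=\log N_t$ for all $t\ge1$.

Let $t_1=\lfloor T'/2\rfloor$. For large $T$, the proof of Corollary 1(b) gives $M_{t_1}\ge t_1$ and $N_{t_1}\le2/c_{\max}$. Write $\Sigma_t=\sum_{s\le t}(\lambda_s+\mu_s)$. At time $t_1$, (13) and $2k_1\le H^2/n$ give

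$$\log T-O(1)\le A+B=(1+2r)P+\Big(\frac{2H}n-1\Big)W\le\frac{3H^2}n\Sigma_{t_1}.$$

Let $t_0\le t_1$ be the last epoch with $U_{t_0}=0$. There, $r^2k_1\Sigma_{t_0}\le B(z_{t_0})=O(1)$. On $(t_0,t_1]$ no truncation occurs in (13), so the sum of the $\lambda_t$ is at least the sum of the $\mu_t$. Therefore

$$\sum_{t\le t_1}\lambda_t\ge\frac{n\log T}{6H^2}-O(1),\qquad rP_T\ge\frac{10n\log T}{3H}-O(1).\tag{15}$$

**Dynamic training, late stage.** Let $t_2\le T$ be the last epoch with $\lambda_{t_2}>0$, and put $\bar\mu=\sum_{t>t_2}\mu_t$. The clean constraint is active at $t_2$, so

$$U_{t_2}\le A(z_{t_2})-B(z_{t_2})\le\log T-B(z_{t_2}).$$

Since $N_T\ge T-T'$, we have $B(z_T)=\log T-O(1)$. By (13),

$$U_{t_2}-O(1)\le B(z_T)-B(z_{t_2})\le\tfrac12U_{t_2}+2H^2\bar\mu.$$

It follows that $U_T=(U_{t_2}-4H^2\bar\mu)_+=O(1)$. The formula for $B$ then gives $W_T\le2n(\log T)/H+O(1)$. Combining this with (15),

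$$\tilde B(z_T)\ge\frac{4n\log T}{3H}-O(1).$$

For large $T$, every point in the support of the distribution is therefore classified robustly by $\theta_T$. ∎
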